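# Model-Free Learning for General-Sum Stochastic Games: A Nearly Quadratic Lower Bound under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a general-sum stochastic game with no more storage than a table of Q-values. The learner may sample any state and joint action at any time, and its computation is unrestricted. Consider two-agent games with $S$ states, two actions per agent, and a fixed discount factor, and let the accuracy $\varepsilon\le S^{-1/2}$ be inverse polynomial in $S$. We prove that a learner with $S\,\mathrm{polylog}(S)$ bits of memory needs, in the worst case, $S^{2-o(1)}/\varepsilon^2$ samples to find a stationary $\varepsilon$-equilibrium. This is nearly enough data to estimate the entire transition model. With unrestricted memory, $\tilde O(S/\varepsilon^2)$ samples suffice. The bound extends to a tradeoff between memory and samples, and it also applies to approximating a Nash Q-function. The main step is a time–space lower bound for adaptive search with noisy probes, obtained by splitting each hidden bit into shares on the unit circle.

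**Keywords:** Reinforcement Learning, Q-learning, Multiagent Learning, Memory–Sample Tradeoffs

## 1. Introduction

Much of the appeal of Q-learning lies in what it does not store. Each observed transition changes a table of values and is then discarded. Hu and Wellman (2003) carried this idea to general-sum stochastic games. Their Nash Q-learning algorithm keeps one table per agent, so its space is linear in the number of states, and its target is an equilibrium in stationary strategies. They proved convergence under strong conditions on the stage games, and hoped that some variant would be effective more generally.

For a single agent, discarding the data costs almost nothing. Given a simulator, a learner with table-sized memory attains the same sample complexity as one that stores a model, up to logarithmic factors (Chen et al., 2026). We ask whether any variant of Nash Q-learning can do the same. To cover all variants, we restrict only the learner's memory. It may use any update rule, any equilibrium selection, and any amount of computation. It may also choose, after each observation, which state and joint action to sample next.

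We show that no variant can. Fix the discount factor, and consider games with $S$ states, two agents, and two actions each. Let $\varepsilon$ be at least inverse polynomial in $S$, and put $\Lambda=\min\{S,\varepsilon^{-2}\}$. For every fixed $\nu>0$ and large $S$, a learner with $M$ bits, where $S\le M\le S^{1-\nu}\Lambda$, needs

$$T\ \ge\ \frac{S^{2-\nu}\Lambda}{M\varepsilon^2}\tag{1}$$

samples to find a stationary $\varepsilon$-equilibrium in every such game. On the other hand, $\tilde O(S/\varepsilon^2)$ samples suffice with $\tilde O(S\Lambda)$ bits. A learner that is nearly optimal in samples must therefore have about enough memory to hold either all its data or a full model. When $\varepsilon\le S^{-1/2}$, a model-free learner needs nearly as much data as it takes to learn the model, although a learner with more memory does not.

The difficulty is the learner's freedom to choose its samples. A table-sized memory can hold the whole transition distribution of any one state, so the learner can study the states one at a time, as precisely as it likes. We therefore scatter each hidden bit over several states, as points on a circle whose product is the bit. Studying a few states then decodes very few bits. A short summary of many points is useful only if the points are measured precisely, and this takes many samples. We make that tradeoff rigorous by an induction over time scales.

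Section 2 gives the definitions and the upper bound. Section 3 proves the lower bound for search with noisy probes. Section 4 constructs games whose equilibria solve the search problem, and Section 5 proves (1). The remaining sections discuss related work and open questions.

## 2. Background Concepts

### 2.1 Stochastic Games and Equilibrium Strategies

A stochastic game has $S$ states, $n$ agents, a finite set $A$ of joint actions, rewards $r^i(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$, and a discount factor $\beta\in(0,1)$. We write $v^i(s,\pi)$ for agent $i$'s expected discounted reward from state $s$ under the joint strategy $\pi$.

**Definition 1** *A stationary joint strategy $\pi$ is an $\varepsilon$-equilibrium if no agent, starting from any state, can gain more than $\varepsilon$ by changing its own strategy.*

An exact stationary equilibrium $\pi_*$ always exists (Fink, 1964). Its *Nash Q-function* is
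$$Q^i_*(s,a)=r^i(s,a)+\beta\sum_{s'}p(s'|s,a)\,v^i(s',\pi_*).$$

### 2.2 Model-Free Learners

**Definition 2** *A learner with $M$ bits and $T$ samples proceeds for $T$ steps. At each step it uses its $M$-bit memory to choose $(s,a)$, receives a fresh sample from $p(\cdot|s,a)$, and rewrites its memory. Its output is a function of its final memory. All these maps are arbitrary, and may depend on the step number, the rewards, and a read-only random string.*

Following the practice of defining model-free methods by their space (Strehl et al., 2006, Chen et al., 2026), we call a learner *model-free* if $M=\tilde O(nS|A|)$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

### 2.3 Learning with a Large Memory

Our benchmark follows from a recent result on adaptive data analysis.

**Theorem 3 (Gribelyuk et al. (2026), Theorem 1.5)** *Let $\alpha,\delta\in(0,1)$. Given $\alpha^{-2}\sqrt{\log|U|}\,\mathrm{polylog}(2k/(\alpha\delta))$ independent samples from a distribution on a known finite set $U$, a randomized mechanism can estimate the means of $k$ adaptively chosen functions $U\to[0,1]$, all within $\alpha$, with probability at least $1-\delta$.*

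**Proposition 4** *For fixed $\beta$, a learner with $\tilde O(S|A|\min\{S,\varepsilon^{-2}\})$ bits and $\tilde O(S|A|/\varepsilon^2)$ samples finds a stationary $\varepsilon$-equilibrium with probability at least $2/3$.*

**Proof.** Put $\alpha=(1-\beta)^2\varepsilon/6$. Give each $(s,a)$ its own mechanism from Theorem 3, with failure probability $1/(3S|A|)$. Start with the uniform model $\hat p$. In each round, find a stationary equilibrium $\pi$ of the model, with values $\hat v^i$, and submit each $f^i=(1-\beta)\hat v^i$ to every mechanism.

If an answer differs from the model's mean by more than $2\alpha$, multiply that distribution $\hat p(\cdot|s,a)$ by $e^{\pm\alpha f^i}$, toward the answer, and renormalize. Then begin a new round. When the answer is accurate, Hoeffding's lemma shows that $\mathrm{KL}(p(\cdot|s,a)\|\hat p(\cdot|s,a))$ falls by at least $\alpha^2-\alpha^2/8$. Each divergence starts at no more than $\log S$, so we may cap the number of rounds at $O(S|A|\alpha^{-2}\log S)$.

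In the last round, every model mean of every $f^i$ is within $3\alpha$ of the truth. Summing the Bellman errors shows that $\pi$ earns at least $\hat v^i-\varepsilon/2$ in the true game, and any deviation earns at most $\hat v^i+\varepsilon/2$.

This computation is the learner's output map. While sampling, it stores each sample set as a list or a histogram, whichever is shorter. It reorders the samples randomly at the end. □

## 3. Searching with Noisy Probes

Fix an integer $d\ge1$ and put $k=4d+7$. Constants in this section depend only on $d$. Let $q$ be a sufficiently large integer, and put $R=q^d$. Let $J$, $K$, and $N=JK/4$ be positive integers with $K\ge\log^2(Jq)$.

### 3.1 The Probe Model

A *table* $z$ consists of $2N$ *words*, each a string of at most $q$ signs $\pm1$. A *sharing* of $z$ writes every sign as a product of $k$ complex numbers of modulus one. In a *uniform* sharing, the first $k-1$ factors of all signs are independent and uniform. The $b$th factors of a word form its $b$th *share*.

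Shares are stored in $k$ groups of $J$ *rows*, with $K$ slots per row. A *layout* assigns the $b$th share of each word its own slot in group $b$. Unused slots hold ones.

**Lemma 5** *There is a layout such that, for every set of at most $(d+1)J/\sqrt q$ rows, only $O(Nq^{-d-1}+J)$ words have $2d+3$ or more shares in the set.*

**Proof.** Send each share to an independent uniform row of its group. A row receives more than $K$ shares with probability at most $e^{-K/6}$.

For a fixed set of rows, the words meet the stated condition independently, each with probability at most $\eta=2^k((d+1)/\sqrt q)^{2d+3}=O(q^{-d-1})$. By Chernoff's bound, more than $12\eta N+2kJ$ words meet it with probability at most $2^{-2kJ}$. A union bound over the $kJ$ rows and the $2^{kJ}$ sets completes the proof. □

We fix this layout and an amplitude $\rho\le q^{-3}$. A *probe* of a row returns $\rho$ times its contents, plus independent standard Gaussian noise in every real and imaginary coordinate.

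**Definition 6** *A searcher is a deterministic algorithm that runs for $R$ windows, each consisting of $\lfloor\sqrt q\,J\rfloor$ adaptively chosen probes. It knows the window number and has unlimited storage within a window. It retains only $M$ bits when a window ends.*

Fix a searcher, a table $z$, and $N-1$ disjoint pairs of words. Let $z^i$ be a table that differs from $z$ only in pair $i$. We will show that the searcher cannot distinguish $z$ from a typical $z^i$ when the following quantity is small:
$$\zeta=\frac{R\,(M+J\log(Jq))}{N}.$$

Choose $i$ uniformly, and independently choose a uniform sharing $\theta$ of $z$. From now on, *share $b$* means the $b$th shares of the two words in pair $i$. It occupies at most two rows. To *flip* it is to negate its entries at the positions where $z$ and $z^i$ differ. Let $\phi$ be $\theta$ with share 1 flipped, and let $\theta^b$ be $\phi$ with share $b$ flipped.

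For $b\ne b'$, we join $\theta^b$ to $\theta^{b'}$ by a path $\theta_\lambda$, $0\le\lambda\le1$. At the positions where the tables differ, it rotates share $b$ through the angle $\pi\lambda$ and share $b'$ through $-\pi\lambda$. Rotation invariance gives the following fact.

> **(U)** Given $i$, $\phi$ is a uniform sharing of $z^i$. Each $\theta^b$ and each $\theta_\lambda$ is a uniform sharing of $z$, independent of $i$.

We write $E_b$ for expectation over $i$, $\phi$, and a run of the searcher on $\theta^b$.

While the searcher pays little attention to share $b$, a run on $\phi$ resembles a run on $\theta^b$. When it concentrates on share $b$, we will compare through another share $b'$. The next definitions keep track of these changes.

### 3.2 Blocks, Alarms, and Views

For $\ell=0,\dots,d$, divide the run into consecutive *blocks of level $\ell$*, each of $q^\ell$ windows. A row raises an *alarm of level $\ell$* when it receives its $q^{\ell+1}$th probe within such a block. The alarm stays *active* until that block ends. At most $J/\sqrt q$ rows raise a level-$\ell$ alarm in one level-$\ell$ block.

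The *configuration* at the start of a window consists of the window number, the memory, and each row's probe counts in the current blocks. At the end of the run it is just the memory. For a fixed sharing, the future of the run depends on the past only through the configuration. A share is *quiet* in a configuration if its rows have no active alarm. We write $c_I$ for the configuration at the start of block $I$.

**Definition 7** *Let $I$ be a block of level $\ell$. Its* record *lists the time, row, and level of every alarm of level at least $\ell$ raised in $I$, followed by the configuration at the end of $I$. To* truncate *the record at an alarm is to delete all later alarms and the final configuration.*

*The* short view *of share $b$ is the record truncated at that share's first alarm of level at least $\ell$. For $\ell<d$, its* long view *is the record truncated at its first alarm of level at least $\ell+1$. If there is no such alarm, the view is the whole record.*

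For distributions on a finite set, put $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The distance $h$ is a metric, bounds total variation from above, and does not increase when a function is applied to the outcome. Also, $h^2\le\|P-Q\|_1$ and $h^2\le\chi^2(P,Q)$.

Given $i$ and $\phi$, start block $I$ in configuration $c$. Let $D_b(I,c)$ be $h^2$ between the laws of share $b$'s short view under $\phi$ and under $\theta^b$. Define $D_b^+(I,c)$ in the same way for the long view. Put
$$a_\ell=\max_b\ E_b\min\Big\{1,\ \sum_I D_b(I,c_I)\Big\},\tag{2}$$
where the sum is over level-$\ell$ blocks at whose start share $b$ is quiet. Define $a_\ell^+$ in the same way with $D_b^+$. We will bound $a_0,a_0^+,a_1,a_1^+,\dots,a_d$ in that order.

### 3.3 The Information in a Record

Let $W_I$ consist of the records of $I$ and of all larger blocks containing it. A record lists each row at most once per level, so $W_I$ has entropy $O(M+J\log(Jq))$.

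Run the searcher on a fixed sharing $\psi$. Let $\xi_t$ be the noise in probe $t$, and let $\mathcal F_t$ be generated by the first $t$ observations. Let $\xi_t^{(i)}$ be the part of $\xi_t$, possibly empty, in slots belonging to pair $i$. With $I$ the level-$\ell$ block containing probe $t$, define
$$\kappa_t^\ell(i)=\mathrm{KL}\big(\text{law of }\xi_t^{(i)}\text{ given }\mathcal F_{t-1},W_I\ \big\|\ \text{standard Gaussian}\big),$$
$$\mathcal E_i(\psi)=E\sum_t\sum_{\ell=0}^d q^\ell\,\kappa_t^\ell(i).$$

**Lemma 8** *For every $\psi$, the average of $\mathcal E_i(\psi)$ over $i$ is $O(\zeta)$.*

**Proof.** Divergence from a product measure is at least the sum of the divergences of disjoint marginals. Hence $E\sum_i\kappa_t^\ell(i)$ is at most the mutual information between $\xi_t$ and $W_I$ given $\mathcal F_{t-1}$. By the chain rule, the sum over $t\in I$ is at most the entropy of $W_I$. There are $R/q^\ell$ blocks of level $\ell$. □

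By (U), the expectations of $\mathcal E_i(\theta^b)$ and $\mathcal E_i(\theta_\lambda)$ are also $O(\zeta)$.

**Lemma 9** *Fix $i,\phi,b,b'$, and run the searcher on $\theta_\lambda$. Let $\sigma\le\sigma'$ be stopping times, counted in probes, and let $O$ be a finite-valued function of the first $\sigma'$ observations. Suppose each probe $t\in(\sigma,\sigma']$ is assigned a level $\ell_t$, determined by earlier observations, such that:*

1. *$O$ is determined by $\mathcal F_{t-1}$ and $W_I$, where $I$ is the level-$\ell_t$ block containing $t$.*
2. *For each $\ell$, at most $4q^{\ell+2}$ probes of the rows of shares $b,b'$ are assigned level $\ell$.*

*Then the Fisher information about $\lambda$ in $O$, conditional on $\mathcal F_\sigma$, has expectation at most*
$$E\sum_{\sigma<t\le\sigma'}\ \sum_\ell q^\ell\kappa_t^\ell(i).$$

**Proof.** Let $\Delta_t$ be the derivative in $\lambda$ of the row probed at time $t$, viewed as a real vector. It is supported on shares $b,b'$, and $\rho^2\|\Delta_t\|^2\le 2\pi^2q^{-5}$. The score of $O$ is the conditional expectation, given $\mathcal F_\sigma$ and $O$, of
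$$\rho\sum_{\sigma<t\le\sigma'}\langle\Delta_t,\xi_t^{(i)}\rangle.$$

By the first condition, we may replace $\xi_t^{(i)}$ here by $u_t=E[\xi_t^{(i)}\mid\mathcal F_{t-1},W_I]$. A law with mean $u$ has divergence at least $\|u\|^2/2$ from the standard Gaussian, so $\|u_t\|^2\le2\kappa_t^{\ell_t}(i)$.

Group the probes by level. By the second condition and Cauchy–Schwarz, the square of the resulting sum is at most
$$(d+1)\sum_\ell 4q^{\ell+2}\cdot2\pi^2q^{-5}\sum_{\sigma<t\le\sigma'}2\kappa_t^\ell(i).$$
Jensen's inequality gives the claim for large $q$. □

We apply this lemma to two objects. Fix $b\ne b'$.

The first object is the sequence $\Pi$ of configurations at the starts of those windows where both shares are quiet. Given $i$ and $\phi$, call a value of $\Pi$ *regular* if its probability under every $\theta_\lambda$ is at least one quarter of its probability under $\theta^b$.

The second is defined for a block $I$ of level $\ell<d$. Let $Z_{bb'}$ be whichever ends first of the long view of $b$ and the short view of $b'$. It is a function of either view. Let $G_{bb'}(I,c)$ be $h^2$ between its laws under $\theta^b$ and $\theta^{b'}$, starting from $c$.

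**Lemma 10** *Under $E_b$, the probability that $\Pi$ is not regular is $O(\zeta)$. Moreover, for each $\ell<d$,*
$$E_b\Big[\mathbf 1\{\Pi\text{ regular}\}\sum_I G_{bb'}(I,c_I)\Big]=O(\zeta),$$
*where the sum is over level-$\ell$ blocks at whose start both shares are quiet.*

**Proof.** Probabilities of events in a finite Gaussian experiment are smooth in $\lambda$, and are either always positive or always zero. For laws $P_\lambda$ with Fisher information $\mathcal I(\lambda)$, Cauchy–Schwarz gives
$$\sum_x\sup_\lambda\Big(\sqrt{P_\lambda(x)}-\sqrt{P_0(x)}\Big)^2\le\frac14\int_0^1\mathcal I(\lambda)\,d\lambda.\tag{3}$$

Consider one step of the Markov chain $\Pi$, starting at time $\sigma$. Let $O$ be the next term, or a terminal symbol if there is none. Let $\sigma'$ be the time of that term, the time of a level-$d$ alarm of either share, or the end of the run, whichever comes first. Let $\ell_t$ be the highest level of an alarm of either share raised after $\sigma$ and before probe $t$, or zero if there is none.

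Suppose $\ell_t=\ell$. No term of $\Pi$ can occur before the current level-$\ell$ block ends. If the shares are not both quiet then, the configuration shows an active alarm of a higher level. The next possible term is then at the end of the corresponding larger block. Continuing in this way determines $O$ from $W_I$, which is the first condition of Lemma 9.

The same reasoning shows that all probes assigned level $\ell$ lie in one level-$\ell$ block. None of them comes after an active level-$(\ell+1)$ alarm of either share. Thus each of the at most four rows receives at most $q^{\ell+2}$ of them, which is the second condition.

The steps of $\Pi$ use disjoint sets of probes. By the chain rule, $\Pi$ therefore has Fisher information at most $\mathcal E_i(\theta_\lambda)$. Each irregular value $x$ contributes at least $P_0(x)/4$ to the left side of (3). Averaging and using Lemma 8 proves the first claim.

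For $Z_{bb'}$, apply Lemma 9 from the start of $I$ until the view ends, with $\ell_t=\ell$ throughout. Both shares start quiet, so each of their rows receives at most $q^{\ell+2}$ probes. Let $\mathcal I_\lambda(I,c)$ be the Fisher information of $Z_{bb'}$. Summing over blocks, we find that $\sum_I\mathcal I_\lambda(I,c_I)$ has expectation at most $\mathcal E_i(\theta_\lambda)$ under $\theta_\lambda$.

This sum is a function of $\Pi$. Its expectation under $\theta^b$, restricted to regular values, is therefore at most $4\mathcal E_i(\theta_\lambda)$. Now apply (3) to each $G_{bb'}(I,c)$ and average. □

### 3.4 Induction over Time Scales

**Lemma 11** $a_0=O(\zeta+1/q)$.

**Proof.** Consider one window $I$ of a run on $\theta^b$. At most $2q$ probes touch share $b$ before its short view ends. The likelihood ratio of $\phi$ to $\theta^b$ up to that time is a product $L=\prod_tL_t$ over these probes. Given the past, $L_t=\exp(\alpha X-\alpha^2/2)$, where $\alpha\le3q^{-5/2}$ and $X$ is a standard Gaussian determined by $\xi_t^{(i)}$.

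Put $V_t=(L_t-1)\mathbf 1\{|L_t-1|\le1/q\}$ and $\bar L_t=1+V_t-E[V_t|\mathcal F_{t-1}]$. Then $\bar L_t$ has conditional mean one, and $|\bar L_t-1|\le2/q$. Gaussian tail bounds give $E[\,|L_t-\bar L_t|\mid\mathcal F_{t-1}]\le e^{-q}$. Replacing factors one at a time shows that $\bar L=\prod_t\bar L_t$ satisfies $E|L-\bar L|\le2qe^{-q}$. Hence
$$E\,D_b(I,c_I)\le4qe^{-q}+2E\big(E[\bar L-1\mid c_I,W_I]\big)^2.$$

Write $\bar L-1=\sum_t(\bar L_t-1)\prod_{t'<t}\bar L_{t'}$. The partial products are at most $e^4$. By Pinsker's inequality,
$$\big|E[\bar L_t-1\mid\mathcal F_{t-1},W_I]\big|\le(2/q)\sqrt{2\kappa_t^0(i)}.$$
Jensen and Cauchy–Schwarz now bound the squared term by $O(1/q)\,E\sum_{t\in I}\kappa_t^0(i)$. Sum over the $q^d$ windows and apply Lemma 8. □

**Lemma 12** *For $\ell<d$, $a_\ell^+=O(a_\ell+\zeta+1/q)$.*

**Proof.** Fix a level-$\ell$ block $I$ and a starting configuration $c$ in which share $b$ is quiet. Call the other quiet shares *available*. Let $P$ and $Q$ be the laws of the long view of $b$ under $\phi$ and $\theta^b$. For available $b'$, let $e_{b'}$ be $h^2$ between the laws of $Z_{bb'}$ under these two sharings. Comparing both with $\theta^{b'}$ gives
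$$e_{b'}\le2D_{b'}(I,c)+2G_{bb'}(I,c).$$

If the long view contains no alarm of $b'$, it equals $Z_{bb'}$, and this can be recognized from $Z_{bb'}$. Such views contribute at most $e_{b'}$ to $h^2(P,Q)$.

The remaining views form the event $X$ that every available share has an alarm in the long view. Partition $X$ into events $X_{b'}$, according to which available share is the last to raise its first listed alarm. Since $X_{b'}$ is determined by $Z_{bb'}$, we have $P(X_{b'})\le2Q(X_{b'})+2e_{b'}$. Views in $X$ contribute at most $P(X)+Q(X)$. Therefore
$$D_b^+(I,c)\le6\sum_{b'\text{ available}}\big(D_{b'}(I,c)+G_{bb'}(I,c)\big)+3Q(X).\tag{4}$$
This also holds when no share is available, since then $Q(X)=1$.

Sum (4) over blocks and apply $E_b\min\{1,\cdot\}$. For each $b'$, irregular values of $\Pi$ and the terms $G_{bb'}$ together cost $O(\zeta)$, by Lemma 10. The sum of the terms $D_{b'}$ is a function of $\Pi$. On regular values we may pass from $E_b$ to $E_{b'}$ at the cost of a factor 4, so these terms cost $O(a_\ell)$.

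It remains to bound the expected number of blocks in which $X$ occurs. Let $\mathcal B_I$ be the set of rows that, for some $\ell'\ge\ell$, raise a level-$\ell'$ alarm in the level-$\ell'$ block containing $I$. It has at most $(d+1)J/\sqrt q$ rows, and by (U) it is independent of $i$.

On $X$, each of the $4d+6$ shares other than $b$ has a row in $\mathcal B_I$. One word of pair $i$ then has at least $2d+3$ shares there. By Lemma 5, this has probability $O(q^{-d-1}+J/N)$. Summing over at most $q^d$ blocks gives $O(1/q+\zeta)$. □

**Lemma 13** *For $\ell<d$, $a_{\ell+1}\le66\,a_\ell^+$.*

**Proof.** Let $I'$ be a block of level $\ell+1$ at whose start share $b$ is quiet. Its short view is a function of the long views of its successive level-$\ell$ subblocks, up to and including the first truncated one. Share $b$ is quiet at the start of each of these subblocks.

Put $Y_{I'}=\min\{1,\sum_ID_b^+(I,c_I)\}$, summing over subblocks at whose start $b$ is quiet. The chain inequality in Appendix A gives
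$$D_b(I',c_{I'})\le22\,E[Y_{I'}\mid c_{I'}],$$
where the expectation is over the run on $\theta^b$. Set $Y_{I'}=0$ for the other blocks of level $\ell+1$, and let $y=E\min\{1,\sum_{I'}Y_{I'}\}$.

Stop after the first block at which the running sum of the $Y_{I'}$ reaches one. Such a block exists with probability at most $y$. The stopped sum has expectation at most $2y$, and so does the stopped sum of the conditional expectations. Hence $E\min\{1,\sum_{I'}E[Y_{I'}|c_{I'}]\}\le3y$. Averaging over $i$ and $\phi$ proves the claim. □

**Theorem 14** *Let $\Pr_z$ denote probability when the searcher runs on a uniform sharing of $z$. For every set $F$ of final memory contents,*
$$\frac1{N-1}\sum_i\Pr\nolimits_{z^i}(F)\ \ge\ \Pr\nolimits_z(F)-O\big(\sqrt{\zeta+1/q}\big).$$

**Proof.** Lemmas 11–13 give $a_d=O(\zeta+1/q)$. There is one block of level $d$, and every share is quiet at its start. The laws of share 1's short view under $\phi$ and $\theta^1$ therefore have expected total variation distance at most $\sqrt{a_d}$.

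This view includes the final memory unless share 1 raises a level-$d$ alarm. At most $J/\sqrt q$ rows do so, and they hold shares of at most $JK/\sqrt q$ words. By (U), the view is truncated with probability $O(q^{-1/2})$ under $E_1$. □

## 4. Games That Read a Table

We now store a sharing in the transition probabilities of a game. Fix $\beta$ and $d$. We assume that $S$ is large, that $\varepsilon$ lies between two fixed negative powers of $S$, and that $K\le J\le S/\log^4S$ are powers of two. Write $N=JK/4=2^m$.

### 4.1 Representing Networks as Stochastic Games

Put $\beta_0=\beta/200$. With probability $199/200$, each transition goes to a uniformly random state. Otherwise it follows the rules below. For any stationary joint strategy, an agent's values differ by a constant from those of the game with these rules alone and discount factor $\beta_0$. Differences between actions are the same in both games, so we compute values in the latter.

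Only one agent's action matters in each state. In an $\varepsilon$-equilibrium, an action worse than the other by $\Delta$ has probability at most $\varepsilon/\Delta$, since the agent could deviate for one step.

There is an absorbing sink, and all unspecified rewards are zero. The other states form the *nodes* of a network, which may contain cycles. Node $g$ has a *test state* and a *relay state*. Its *signal* $y_g$ is agent 1's value at the relay state.

At the relay state, agent 2 either passes to the test state, or stops. Stopping leads to the sink and pays $1$ to agent 1 and $\beta_0/2$ to agent 2. At the test state, agent 1 moves. There are two kinds of nodes.

- A *threshold node* has a probability distribution over input nodes and a threshold $\tau\in[0,1]$. Passing leads to the relay state of a random input. Stopping leads to the sink and pays agent 1 the reward $\beta_0\tau$. Agent 2 receives $1$ if agent 1 stops. In an *inverting* node, agent 2 instead receives $1$ if agent 1 passes.
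- A *reading node* has inputs $(x,+)$ and $(x,-)$ and biases $\gamma_x\in[-1,1]$, for $K$ indices $x$. The first action draws $x$ uniformly and leads to the relay state of $(x,\pm)$ with probability $(1\pm\gamma_x)/2$. The second does the same with zero biases, and pays $1$ to agent 2.

Agent 1 is paid at most once, so signals lie in $[0,1]$. Put $\delta=1/100$. A signal is *high* if it is at least $1-\delta$, *low* if it is at most $\delta$, and *clean* in either case.

**Lemma 15** *The following hold in every stationary $\varepsilon$-equilibrium.*

1. *A non-inverting threshold node has signal $1-O(\varepsilon)$ if its average input is at least $\tau+\delta$. It has signal $\beta_0^2\tau+O(\varepsilon)$ if that average is at most $\tau-\delta$. An inverting node is low in the first case and high in the second.*
2. *For a reading node, put $\Delta=K^{-1}\sum_x\gamma_x(y_{x,+}-y_{x,-})$. The node is high if $\Delta\ge\varepsilon\sqrt{\log S}$, and low if $\Delta\le-\varepsilon\sqrt{\log S}$.*

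**Proof.** At a threshold node, agent 1's advantage from passing is $\beta_0$ times the difference between the average input and $\tau$. So it errs with probability $O(\varepsilon)$. At a reading node, the advantage of the first action is $\beta_0\Delta/2$, so it errs with probability $o(1)$.

Agent 2's value at the test state is within $2\beta_0$ of the probability that it is paid there. This value is therefore below $1/4$ or above $3/4$. In the first case agent 2 stops at the relay with probability $1-O(\varepsilon)$, and the signal is $1-O(\varepsilon)$.

In the second case it passes with probability $1-O(\varepsilon)$. The signal is then $\beta_0$ times agent 1's value at the test state, up to $O(\varepsilon)$. That value is at most $\beta_0$, and equals $\beta_0\tau+O(\varepsilon)$ at a non-inverting threshold node. □

Thresholds $3/4$ and $1/4$ on two equally weighted inputs give AND and OR, and an inverting node gives NOT. These gates compute correctly on clean inputs. Moreover, one low input makes an AND low, and one high input makes an OR high, whatever the other input is.

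### 4.2 Storing a Sharing

Let $H$ be the $K\times K$ Walsh–Hadamard matrix, and let $\chi\in\{\pm1\}^K$. Put $B=\log S$ and $\mu=\varepsilon B^2$. A reading node *stores* a vector $w\in[-2,2]^K$ if its biases are
$$\gamma_x=E\,\mathrm{clip}\Big(\frac{t_x+X}{B}\Big),\qquad t_x=\mu\sum_uH_{xu}\chi_uw_u.\tag{5}$$
Here $X$ is a standard Gaussian, and clip is projection onto $[-1,1]$. We call the game *flat* if $|t_x|\le B/2$ for every stored vector and every $x$. In that case
$$|\gamma_x-t_x/B|\le e^{-B^2/8}\le\varepsilon.$$

**Lemma 16** *For every sharing $\theta$ of a table with words of length $m+1$, there is a network of $O(J\log^2S)$ nodes with the following property. If the game is flat and the network receives the address of a word as clean signals, it returns that word as clean signals. Only the vectors stored in its reading nodes depend on $\theta$.*

**Proof.** We first show how to look up entry $(j,u)$ of a $J\times K$ array. Store its rows in $J$ reading nodes with common inputs. A Boolean circuit computes $H_{xu}\chi_u$ for every $x$. Let $(x,\pm)$ be a non-inverting node of threshold $1/2$ that copies the truth value of $H_{xu}\chi_u=\pm1$. By Lemma 15 and orthogonality, the node storing $w$ has
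$$\Delta=(1-\beta_0^2/2)\,\varepsilon Bw_u+O(\varepsilon).$$
It therefore reports the sign of $w_u$ whenever $|w_u|$ exceeds a fixed positive constant. An OR of ANDs selects the report from row $j$. The lookup uses $O(J\log S)$ nodes.

Store the layout in $O(\log S)$ arrays of signs. Looking up these arrays gives the row and slot of each share of the requested word.

Now put $\alpha=\pi/(8k)$. For each group, each position in a word, and each $8k$th root of unity $\omega$, store the array with entries
$$\mathrm{Re}(\bar\omega\vartheta)-\cos2\alpha,\tag{6}$$
where $\vartheta$ is the corresponding entry of $\theta$. Its lookup is high if the angle between $\vartheta$ and $\omega$ is at most $\alpha$, and low if that angle is at least $3\alpha$.

For each tuple $(\omega_1,\dots,\omega_k)$ whose product has positive real part, take the AND of the $k$ corresponding lookups. Then take the OR over these tuples. If the shared sign is $+1$, the tuple of nearest roots makes the OR high. If it is $-1$, every listed tuple has a low input, because $3k\alpha<\pi/2$. Thus the OR returns the sign. There are $O(\log S)$ lookups in total. □

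### 4.3 Equilibria Reveal the End of a Line

Our search problem is a form of End-of-Line (Papadimitriou, 1994). Let $V=\{0,1\}^m$. An instance consists of a point $e\in V$ and a bijection $f:V\setminus\{e\}\to V\setminus\{0\}$. Its table has one word for each $f(v)$ and one for each $f^{-1}(v)$, with a fixed blank word for undefined values. The task is to find $e$.

Put $D=2m+2$. Two points of the grid $\{0,\frac12,1\}^D$ are adjacent if they differ in one coordinate, by $\frac12$.

**Lemma 17** *Each instance defines a matching of adjacent grid points that leaves exactly one point unmatched. That point determines $e$. The partner of any point is computable by a circuit of size $\mathrm{poly}(m)$, independent of the instance, that reads two words of the table.*

**Proof.** On the cube $V\times V\times\{0,1\}$, draw for each $v=f(u)$ the path
$$(u,u,0)\to\cdots\to(u,v,0)\to(u,v,1)\to\cdots\to(v,v,1),$$
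changing bits from left to right. These paths are disjoint. Add all edges $(v,v,1)\to(v,v,0)$, and put loops at the untouched vertices.

The resulting successor map $\Phi$ is a bijection from the cube without $(e,e,0)$ to the cube without $o=(0,0,1)$. It sends each vertex to itself or a neighbor. The successor and predecessor of $(x,y,\cdot)$ can be computed from $f(x)$ and $f^{-1}(y)$.

On the grid, start with the matching that toggles, between $0$ and $\frac12$, the first coordinate different from $1$. It leaves only $\mathbf 1=(1,\dots,1)$ unmatched, and matches $C=\{0,\frac12\}\times\{\frac12,1\}^{D-1}$ within itself.

Identify $\{\frac12,1\}^{D-1}$ with the cube, preserving adjacency, so that its all-ones point is $o$. Over each vertex $a$ lie two points of $C$, called $\mathrm{in}(a)$ and $\mathrm{out}(a)$. We let $\mathrm{in}(a)$ have first coordinate $\frac12$ exactly when $a$ is at even distance from $o$.

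Replace the matching on $C$ by the pairs $\{\mathrm{out}(a),\mathrm{in}(\Phi(a))\}$ and $\{\mathrm{in}(o),\mathbf 1\}$. Each pair is adjacent, and only $\mathrm{out}(e,e,0)$ remains unmatched. □

**Lemma 18** *For every sharing of an instance and every $\chi$, there is a game with $S$ states and distinguished signals $x_1,\dots,x_D$ with the following property. If the game is flat, then in every stationary $\varepsilon$-equilibrium each $x_j$ is within $\delta$ of the $j$th coordinate of the unmatched point. The game depends on the instance and its sharing only through the stored arrays (6).*

**Proof.** Write $[x_j>\tau]$ for a non-inverting threshold node with input $x_j$. Call $x_j$ *settled* if it is within $\delta$ of $0$, $\frac12$, or $1$. Call it *ambiguous* if it is within $\delta$ of $\frac14$ or $\frac34$. The signal
$$\mathrm{near}_j=\neg[x_j>\tfrac18]\ \vee\ \big([x_j>\tfrac38]\wedge\neg[x_j>\tfrac58]\big)\ \vee\ [x_j>\tfrac78]$$
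is high when $x_j$ is settled and low when it is ambiguous. Put $\mathrm{ok}_j=\bigwedge_{j'\ne j}\mathrm{near}_{j'}$.

If $x_j$ is not ambiguous, thresholds at $\frac14$ and $\frac34$ give its nearest grid value as clean signals. The rounded coordinates other than $j$ specify a line of three grid points. Lemmas 16 and 17 let us compute two signals from them. The signal $\mathrm{down}_j$ says that the points $\frac12$ and $1$ of this line are matched to each other. The signal $\mathrm{up}_j$ says the same of $0$ and $\frac12$.

Close the network by letting $x_j$ be the output of
$$\big([x_j>\tfrac12]\wedge\neg(\mathrm{ok}_j\wedge\mathrm{down}_j)\big)\ \vee\ (\mathrm{ok}_j\wedge\mathrm{up}_j).\tag{7}$$
There are $O(J\log^3S)$ nodes. We add states leading to the sink to bring the total to $S$.

Suppose that $\mathrm{ok}_j$ is low, or that $\mathrm{up}_j$ and $\mathrm{down}_j$ are both low. Then (7) makes $x_j$ high if $x_j\ge\frac12+\delta$, and low if $x_j\le\frac12-\delta$. So $x_j$ is settled.

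If some $x_j$ were ambiguous, all other coordinates would be settled by this observation. Then $\mathrm{ok}_j$ would be high, and $\mathrm{up}_j$ and $\mathrm{down}_j$ would be clean. In each case (7) would make $x_j$ settled, a contradiction. Thus the signals round to a grid point $g$, and all the signals up and down are clean and correct.

If $g$ is not matched in direction $j$, there are three cases. Both $\mathrm{up}_j$ and $\mathrm{down}_j$ are low; or $\mathrm{down}_j$ is high and $g_j=0$; or $\mathrm{up}_j$ is high and $g_j=1$. In each case (7) makes $x_j$ settled.

If $g$ were matched in direction $j$, all other coordinates would therefore be settled, and $\mathrm{ok}_j$ would be high. Then (7) would force $x_j$ to the point of the line outside the matched pair, contradicting the definition of $g$. Hence $g$ is unmatched and every coordinate is settled. □

## 5. The Lower Bound

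### 5.1 Proof of the Tradeoff

We now combine the two constructions.

**Theorem 19** *Fix $\beta\in(0,1)$ and $\nu,c>0$, and let $S$ be sufficiently large. Let $\varepsilon\ge S^{-c}$ and $\Lambda=\min\{S,\varepsilon^{-2}\}$, and suppose $S\le M\le S^{1-\nu}\Lambda$. Suppose a learner with $M$ bits and $T$ samples outputs a stationary $\varepsilon$-equilibrium, with probability at least $2/3$, in every game with $S$ states, two agents, two actions per agent, and discount factor $\beta$. Then*
$$T\ge\frac{S^{2-\nu}\Lambda}{M\varepsilon^2}.$$
*The same holds if the learner instead outputs tables within $\varepsilon$, entrywise, of some Nash Q-function.*

**Proof.** *Parameters.* Put $\Gamma=S\Lambda/M$, so that $S^\nu\le\Gamma\le S$. Choose
$$d=\lceil20/\nu\rceil,\qquad q=\lfloor\Gamma^{1/(d+8)}\rfloor.$$
Thus $q$ is at least a fixed positive power of $S$. Let $J$ and $K$ be the largest powers of two not exceeding $S/\log^4S$ and $\Lambda q^{-7}$, respectively. The hypotheses imply $\varepsilon\le S^{-\nu/2}$ and $K\ge q^{d+1}/2$, so the assumptions of Sections 3 and 4 hold. Also,
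$$\zeta=O\big(q^{d+7}\log^4S/\Gamma\big)=o(1).$$

Put $r=\lfloor q^{-6}/(\mu^2K)\rfloor$ and $\rho=\mu\sqrt{rK}$. Since $\mu^2K\le q^{-7}\log^4S$, we have $r\ge1$, $\rho\le q^{-3}$, and $rK\ge q^{-7}\varepsilon^{-2}$. Consequently,
$$R\cdot SrK\ \ge\ q^{d-7}S/\varepsilon^2\ \ge\ \Gamma S^{1-\nu}/\varepsilon^2.$$
It suffices to derive a contradiction from $T\le R\cdot SrK$.

*A random game.* Choose the instance $(e,f)$ uniformly, a uniform sharing of its table, and independent uniform signs $\chi$. Form the game of Lemma 18. Since $\mu^2K\le1$, Hoeffding's inequality shows that it is flat except with probability at most $2S^2e^{-B^2/32}=o(1)$.

In a flat game, a correct output determines $e$ by a fixed rule. Given a strategy, the signal $x_j$ is within $\beta_0^2$ of the stopping probability at its relay state. Given a Nash Q-function, agent 1's two Q-values at the test state of $[x_j>\frac12]$ differ by $\beta_0(x_j-\frac12)$. In either case, rounding gives the unmatched point. So the learner finds $e$ with probability at least $2/3-o(1)$.

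*Simulation.* We simulate $SrK$ steps of the learner in each window of a searcher. The only transitions unknown to the searcher are those of reading nodes that store rows $w$ of the arrays (6).

A rotation, a projection, and a known shift turn one probe into a vector $Y\sim\mathcal N(\rho w,I_K)$. Take independent standard Gaussian vectors $X_1,\dots,X_r$, with average $\bar X$. The $r$ vectors $Y/\sqrt r+X_j-\bar X$ are independent, with law $\mathcal N(\rho w/\sqrt r,I_K)$.

Multiply each by the orthogonal matrix $H\,\mathrm{diag}(\chi)/\sqrt K$. This gives, for every $x$, $r$ variables with law $\mathcal N(t_x,1)$, all independent. From such a variable $Z$, draw a sign with mean $\mathrm{clip}(Z/B)$. By (5), that sign has mean exactly $\gamma_x$.

For each window and reading node, draw in advance a list of independent uniform indices $x$. Serve each request using the next index and an unused variable for that node and index. Make a new probe when no such variable is left. Discard unused variables when the window ends, so that only the learner's $M$ bits are retained.

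Divide each list into consecutive segments of length $K$. There are polynomially many segments in all. Except with probability $o(1)$, no index occurs more than $\log^2S$ times in any segment. A node with $n'$ requests then needs at most $1+(1+n'/(rK))\log^2S$ probes. A window needs $O(S\log^2S)$ probes, which is less than $\lfloor\sqrt q\,J\rfloor$. We pad with ignored probes, and give up if the lists violate the bound.

The result is a randomized searcher whose coins, including $\chi$, are independent of the instance and its sharing. It finds $e$ with probability at least $2/3-o(1)$.

*Symmetry.* For $u\ne e$, let $z^u$ be the table with the word for $f(u)$ and the word for $f^{-1}(f(u))$ made blank. These are $N-1$ disjoint pairs of words. Apply Theorem 14 for each instance and each value of the coins, and average. When $u$ is uniform and the searcher runs on a uniform sharing of $z^u$, it still outputs $e$ with probability at least $2/3-o(1)$.

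Now let $f'$ agree with $f$, except that $f'(e)=f(u)$ and $f'(u)$ is undefined. The map $(e,f,u)\mapsto(u,f',e)$ is an involution that preserves both the uniform distribution and the blanked table. Given that table, each of the two points without a successor is equally likely to be $e$. No searcher can output $e$ with probability above $1/2$, a contradiction. □

For a model-free learner and $S^{-c}\le\varepsilon\le S^{-1/2}$, Theorem 19 gives $T\ge S^{2-o(1)}/\varepsilon^2$. Proposition 4 gives $\tilde O(S/\varepsilon^2)$ for the same games.

### 5.2 On the Conditions for the Lower Bound

The theorem covers learning by play under any exploration policy. A simulator can generate a trajectory if the learner stores the current state. The hard games are also easy to explore, since almost every transition goes to a uniformly random state.

Only one agent's action matters in each state of our games. The bound therefore applies equally to stationary correlated equilibria, the target of Greenwald and Hall (2003).

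General-sum rewards and stationarity both matter. For fixed $\beta$, consider $O(\log(1/\varepsilon))$ phases of value iteration, each using $\tilde O(\varepsilon^{-2})$ fresh samples per state and joint action (Kearns and Singh, 1999). This method is model-free. It solves single-agent and two-agent zero-sum problems because their backups are contractions. With Nash backups, it gives a time-dependent strategy that is an approximate equilibrium from the initial period, as in Kearns et al. (2000).

Small $\varepsilon$ is needed as well. For constant $\varepsilon$, the learner of Proposition 4 already meets our memory bound.

## 6. Related Work

Zinkevich et al. (2005) showed that Q-values need not determine stationary equilibrium strategies. Their obstacle disappears if the learner also stores a strategy, which our definition allows. Daskalakis et al. (2023) and Jin et al. (2023) proved that computing stationary equilibria is PPAD-hard, and we follow them in using turn-based states as gates. Our bound holds even when computation is free.

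Jin et al. (2018) asked whether model-free methods can be as sample-efficient as model-based ones. Chen et al. (2026) give a positive answer for discounted Markov decision processes with a simulator. Sun et al. (2019) obtain a separation for large state spaces by restricting how the learner observes states. Ours concerns tabular games and restricts only memory.

Memory–sample tradeoffs for streams of independent examples were established by Shamir (2014) and Raz (2016). Lemma 11 is a variant of Shamir's hide-and-seek argument. Bounding Fisher information by message length is the method of Barnes et al. (2020). Passing between sharings resembles the cut-and-paste arguments of Bar-Yossef et al. (2004), and secret sharing as a defense against noisy measurements appears in Chari et al. (1999).

For adaptive access to noiseless data, the classical time–space bounds for decision problems are only slightly superlinear (Beame et al., 2003). Theorem 14 does not improve those bounds, because it depends on noise. Its contribution is the combination of continuous shares with an induction over time scales, which handles unrestricted adaptive probing.

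Several ideas in Sections 4 and 5 have earlier sources. Paths were embedded in fixed-point problems by Hirsch et al. (1989) and Babichenko (2016). Our treatment of unclean signals follows Deligkas et al. (2022), and cancelling fixed points along a matching is in the spirit of Forman (1998). Planting an indistinguishable second solution is a technique used by Huynh and Nordström (2012) and Göös and Pitassi (2014). Proposition 4 combines the multiplicative weights scheme of Hardt and Rothblum (2010) with the mechanism of Gribelyuk et al. (2026), which supplies its statistical strength.

## 7. Conclusions

Keeping only a table of values can increase the data needed for a stationary equilibrium by nearly a factor of the number of states. This happens with two agents, two actions each, any fixed discount factor, and inverse polynomial accuracy at most $S^{-1/2}$. No learning rate, equilibrium selection rule, or sampling strategy avoids it.

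For inverse polynomial $\varepsilon$, our bounds determine the memory needed to learn from $\tilde O(S/\varepsilon^2)$ samples. It is $S\min\{S,\varepsilon^{-2}\}$ bits, up to a factor $S^{o(1)}$. We have not shown that (1) is tight for smaller memories. In particular, we do not know whether any model-free learner finds a stationary $\varepsilon$-equilibrium of every general-sum game from polynomially many samples.

## Appendix A. A Chain Inequality for Hellinger Distance

Inequalities of this kind are known (Jayram, 2009). We include a proof of the truncated form used in Lemma 13.

**Lemma 20** *Let $P$ and $Q$ be laws, with the same support, of a finite-valued sequence $X_1,\dots,X_n$. Let $d_t$ be $h^2$ between their conditional laws for $X_t$ given $X_1,\dots,X_{t-1}$. Then*
$$h^2(P,Q)\le22a,\qquad\text{where } a=E_Q\min\Big\{1,\sum_td_t\Big\}.$$

**Proof.** Work under $Q$. Let $\eta_t$ be the square root of the conditional likelihood ratio at step $t$, and put $Y_t=\eta_1\cdots\eta_t$. Given the past, $\eta_t$ has mean $1-d_t/2$ and variance at most $d_t$. Thus
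$$h^2(P,Q)=2-2EY_n=\sum_tE[Y_{t-1}d_t].$$

Let $\sigma$ be the first $t\ge0$ at which $t=n$, $Y_t>2$, or $d_1+\dots+d_{t+1}>1$. The terms with $t\le\sigma$ total at most $2a$. The remaining terms total $2E[Y_\sigma-Y_n]\le2E[Y_\sigma;\sigma<n]$.

If $\sigma<n$ and $Y_\sigma\le2$, then $\sum_td_t>1$. This case contributes at most $4a$.

For the other case, $Y_\sigma-1$ is at most the stopped martingale
$$U=\sum_{t\le\sigma}Y_{t-1}(\eta_t-1+d_t/2),$$
and $EU^2\le4a$. When $Y_\sigma>2$, we have $Y_\sigma\le2(Y_\sigma-1)^2\le2U^2$. This case contributes at most $16a$. □
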